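# Improved Approximations for the α-Neighbor K-Center Problem with Weights and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the α-neighbor K-center problem we place centers in a metric space, within a budget $K$, so that every vertex without a center has α centers nearby. Khuller, Pless and Sussmann gave an optimal factor of 2 for the basic problem. They also gave factors of 3 with vertex weights, 4 with center costs, and $4\beta+1$ with both, where β is the ratio of the largest weight to the smallest.

For the problem with both weights and costs we obtain a factor of $3+2\sqrt2<5.83$ for every α, independent of β. We also show that, for each fixed $\alpha\ge 9$, no constant factor below $2+\sqrt5>4.23$ is possible unless P = NP. With weights alone we obtain a factor of $3-\frac13(\frac34)^{\alpha-1}$ for every $\alpha\ge2$, and 2.303 for $\alpha=2$. With costs alone we obtain a factor of 3 for $\alpha\le4$. All the algorithms are deterministic and run in polynomial time.

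## 1. Introduction

The α-neighbor K-center problem models the placement of facilities that may fail to respond. Its most general form has the following input: a metric $d$ on a set $V$ of $n$ vertices, a weight $w(v)>0$ and a cost $c(v)\ge0$ for each vertex, a positive integer α, and a budget $K$. All numbers are rational. Writing $c(S)=\sum_{s\in S}c(s)$, the goal is

$$\min_{S\subseteq V,\ c(S)\le K}\ \ \max_{v\in V\setminus S}\ w(v)\,\delta^{(\alpha)}(v,S),$$

where $\delta^{(\alpha)}(v,S)$ is the distance from $v$ to its α-th nearest vertex of $S$, and is infinite if $|S|<\alpha$. The inner maximum is the *radius* of $S$. In the problem *with weights* all costs are 1. In the problem *with costs* all weights are 1. The *basic* problem has unit weights and unit costs.

The case $\alpha=1$ is well understood. A factor of 2 is achievable for the basic problem [8] and with weights [13], and it is optimal unless P = NP [9]. With costs, a factor of 3 is achievable [8, 13] and optimal [5].

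For general α, Krumke [12] gave a factor of 4 for the basic problem. Khuller, Pless and Sussmann [11] and Chaudhuri, Garg and Ravi [4] reduced it to 2. The former paper also gives the factors 3, 4 and $4\beta+1$ quoted in the abstract, and we know of no later improvement to any of them. Later work on weights with outliers [1] and on fault tolerance with outliers [2] concerns different objectives.

The main difficulty is that a vertex can be satisfied in two ways, by one center on itself or by α centers around it. Moving a center to a cheaper neighbor may therefore create a demand for α centers. If vertices with centers must also be served (the α-all-neighbor problem), or if centers are drawn from a separate set (the α-neighbor K-suppliers problem), this cannot happen. Both of those problems have factor 3 algorithms even with weights and costs [11].

### 1.1. Our Results

We give a constant factor for the α-neighbor K-center problem with weights and costs. The factor is $3+2\sqrt2$, which is smaller than $4\beta+1$ whenever $\beta>(1+\sqrt2)/2\approx1.21$. We also prove a lower bound of $2+\sqrt5$ for $\alpha\ge9$. Unless P = NP, the problem is thus strictly harder to approximate than its all-neighbor and supplier counterparts.

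With weights alone we go below 3 for every $\alpha\ge2$, although the factor tends to 3 as α grows. With costs alone we reach 3 for $\alpha\le4$.

| α-Neighbor K-Center | Factor in [11] | This paper | Theorem |
|---|---|---|---|
| Weights, $\alpha=2,3,4,5$ | 3 | 2.303, 2.52, 2.66, 2.78 | 2.3 |
| Weights, any $\alpha\ge2$ | 3 | $3-\frac13(\frac34)^{\alpha-1}$ | 2.3 |
| Costs, $\alpha\le4$ | 4 | 3 | 2.4 |
| Weights + Costs, any α | $4\beta+1$ | $3+2\sqrt2$ | 2.8 |
| Weights + Costs, fixed $\alpha\ge9$ | | NP-hard below $2+\sqrt5$ | 3.1 |

We do not claim that the new upper bounds are tight, and we do not improve the factor of 4 for costs when $\alpha\ge5$.

## 2. α-Neighbor K-Center Algorithms

We use the threshold method of Hochbaum and Shmoys [8]. If $c(V)\le K$ we return $V$. Otherwise the optimal radius, if finite, equals $w(v)d(u,v)$ for some $u\ne v$, and we try each such value $R$. For a fixed $R$, define

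$$r_v=R/w(v),\qquad B(v)=\{u\in V: d(u,v)\le r_v\}.$$

Two vertices $u,v$ *meet* if $B(u)\cap B(v)\neq\emptyset$, in which case $d(u,v)\le r_u+r_v$. A vertex $v$ meets every vertex of $B(v)$, including itself.

A set $S$ is a *ρ-cover* if every $v\notin S$ has at least α vertices of $S$ within distance $\rho r_v$. Throughout this section, $S^*$ is a 1-cover of minimum cost. Thus

$$|S^*\cap B(v)|\ge\alpha\quad\text{for every } v\notin S^*. \tag{1}$$

Each algorithm below returns a ρ-cover of cost at most $c(S^*)$. When $R$ is the optimal radius, this cost is at most $K$. Taking the smallest $R$ whose output fits the budget therefore gives a ρ-approximation.

### 2.1. Any α with weights

Here all costs are 1 and $\alpha\ge2$. The factor 2 algorithm of [11] for the basic problem works in α rounds, and in round $j$ it picks vertices covered fewer than $j$ times. The weighted algorithms of [11, 13] instead handle the heaviest vertices first. We interleave these two orders by letting each vertex run through the rounds at its own speed.

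A *ρ-schedule* is a sequence $1=T_1<T_2<\dots<T_\alpha$ satisfying

- **(S1)** $1+T_\alpha\le\rho$,
- **(S2)** $2T_{\alpha-1}\le\rho$,
- **(S3)** $T_{j-1}(2+T_{j-1})\le\rho\,T_j$ for $2\le j\le\alpha$.

Fix such a schedule. We say that $v$ *sees* $u$ if $d(u,v)\le\rho r_v$. For each vertex $v$ and each $j\in\{1,\dots,\alpha\}$ there is a *test* $(v,j)$, whose *time* is $T_jr_v$.

```
STAGGERED ROUNDS
  S = ∅
  for each test (v, j) in non-decreasing order of time (ties arbitrary) do
      if v ∉ S and v sees fewer than j vertices of S then
          add v to S
  return S
```

**Lemma 2.1:** *Suppose that $x$ is chosen at test $(x,j)$, and that an earlier center $e$ meets $x$. Then $x$ sees $e$, $j\ge2$, and $r_e\le T_{j-1}r_x$.*

*Proof.* Every test of $e$ has time at least $r_e$, so $r_e\le T_jr_x$. By (S1), $d(x,e)\le(1+T_\alpha)r_x\le\rho r_x$. Hence $x$ sees $e$, and this forces $j\ge2$.

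At test $(x,j-1)$ the vertex $x$ was not chosen, so it saw at least $j-1$ centers. At test $(x,j)$ it sees at most $j-1$. It therefore sees the same centers at both tests. So $e$ was chosen before test $(x,j-1)$, which gives $r_e\le T_{j-1}r_x$. □

For a center $x$, let $E(x)$ be the set of centers that are chosen before $x$ and meet $x$. Let $F(x)$ be the set of centers that are chosen after $x$ and lie in $B(x)$.

**Lemma 2.2:** *Every center $x$ satisfies $|E(x)|+|F(x)|\le\alpha-1$.*

*Proof.* Let $x$ be chosen at test $(x,j)$. By Lemma 2.1 it sees all of $E(x)$, so $|E(x)|\le j-1$. This settles the case $F(x)=\emptyset$.

Otherwise, let $u$ be the last center chosen in $F(x)$. Lemma 2.1, applied to $u$ and the earlier center $x$, gives $r_x\le T_{\alpha-1}r_u$. By (S2), all of $B(x)$ lies within distance $2r_x\le\rho r_u$ of $u$. Thus $u$ sees the $|F(x)|$ centers in $\{x\}\cup(F(x)\setminus\{u\})$.

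We claim that $u$ also sees at least $|E(x)|$ centers chosen before $x$. We may assume $j\ge2$. If test $(u,j-1)$ precedes test $(x,j)$, then $u$ already saw at least $j-1\ge|E(x)|$ centers at test $(u,j-1)$. If it does not, then $T_{j-1}r_u\ge T_jr_x$. In that case Lemma 2.1 and (S3) give, for every $e\in E(x)$,

$$d(u,e)\le r_x+(r_x+r_e)\le(2+T_{j-1})\,r_x\le\frac{(2+T_{j-1})\,T_{j-1}}{T_j}\,r_u\le\rho r_u .$$

This proves the claim. Since $u$ sees at most $\alpha-1$ centers when it is chosen, the lemma follows. □

**Theorem 2.3:** *Given a ρ-schedule, STAGGERED ROUNDS yields a ρ-approximation for the α-neighbor K-center problem with weights. For every $\alpha\ge2$ one can take $\rho=3-\frac13(\frac34)^{\alpha-1}$. For $\alpha=2,3,4,5$ one can take $\rho=2.303,\ 2.52,\ 2.66,\ 2.78$, respectively.*

*Proof.* The tests $(v,\alpha)$ ensure that $S$ is a ρ-cover. To show $|S|\le|S^*|$, we assign to each $x\in S\setminus S^*$ a distinct vertex of $(S^*\setminus S)\cap B(x)$, in the order in which the centers were chosen.

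When the turn of $x$ comes, a vertex of $S^*\cap B(x)$ is unavailable only if

- it belongs to $F(x)$,
- it belongs to $E(x)\cap S^*$, or
- it has been assigned to a center in $E(x)\setminus S^*$.

At most $|E(x)|+|F(x)|\le\alpha-1$ vertices are unavailable, so by (1) one remains.

We now construct the schedules. Put

$$\varepsilon=\tfrac13\left(\tfrac34\right)^{\alpha-1},\qquad \rho=3-\varepsilon,\qquad g_j=\varepsilon\left(\left(\tfrac43\right)^{j-1}-1\right),\qquad T_j=\frac1{1-g_j}.$$

These numbers have $O(\alpha)$ bits, and $1=T_1<\dots<T_\alpha=1/(\frac23+\varepsilon)$. Since $(3-\varepsilon)(\frac23+\varepsilon)\ge2$, we have $2T_\alpha\le\rho$, which implies (S1) and (S2).

For (S3), let $h=1-g_{j-1}\in(0,1]$. Then

$$\frac{3}{T_{j-1}(2+T_{j-1})}=\frac{3h^2}{2h+1}=1-g_{j-1}\cdot\frac{3h+1}{2h+1}\ge1-\tfrac43g_{j-1}.$$

Multiplying by $\rho/3=1-\varepsilon/3$ gives

$$\frac{\rho}{T_{j-1}(2+T_{j-1})}\ge1-\tfrac43g_{j-1}-\tfrac\varepsilon3=1-g_j=\frac1{T_j}.$$

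For small α, substitution shows that the following sequences satisfy (S1)–(S3).

| α | ρ | $T_1,\dots,T_\alpha$ |
|---|---|---|
| 2 | 2.303 | 1, 1.303 |
| 3 | 2.52 | 1, 1.191, 1.52 |
| 4 | 2.66 | 1, 1.128, 1.327, 1.66 |
| 5 | 2.78 | 1, 1.08, 1.2, 1.39, 1.7 |

□

### 2.2. α ≤ 4 with costs

Here $r_v=R$ for every $v$. As in [8, 11], we first choose vertices without regard to cost, and then move centers to cheaper neighbors. The new step is a separate treatment of the vertices that such moves could leave unserved.

For a set $A$ of *anchors*, let $\Gamma(v)$ be the set of anchors that meet $v$. We need a set $A$ such that

$$|\Gamma(a)|\le\alpha\ \text{ for } a\in A,\qquad |\Gamma(v)|\ge\alpha\ \text{ for } v\notin A. \tag{2}$$

Such a set exists by a theorem of Favaron [6], and sets of this kind are used for the basic problem in [4]. To find one, start with $A=\emptyset$ and repeatedly add or delete a vertex that violates (2). Each step increases the integer

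$$(2\alpha-1)|A|-2\cdot(\text{number of pairs of distinct anchors that meet}),$$

so there are at most $2\alpha n$ steps.

Let $D=\{a\in A:|\Gamma(a)|<\alpha\}$. The algorithm gives each anchor $a$ a set $M(a)\subseteq B(a)$ of centers.

```
ANCHORS AND TOKENS
  place one token on each anchor
  // Phase I
  for each a ∈ A \ D in turn do
      move the token of a to a cheapest vertex p(a) ∈ B(a) holding no other token
      M(a) = {p(a)}
  P = {p(a) : a ∈ A \ D}
  // Phase II
  choose pairwise disjoint sets M(a) ⊆ B(a) \ P for a ∈ D, of least total cost,
  such that for each a ∈ D:
      1 ≤ |M(a)| ≤ α, and
      a ∈ M(a) or Σ_{b ∈ Γ(a)} |M(b)| ≥ α
  return the union S of all the sets M(a)
```

Phase I is well defined because a token may stay where it is. Phase II has the feasible choice $M(a)=\{a\}$, because $P\cap D=\emptyset$.

**Theorem 2.4:** *For $\alpha\le4$, ANCHORS AND TOKENS runs in polynomial time and yields a 3-approximation for the α-neighbor K-center problem with costs.*

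*Proof.* Each $a\in D$ meets at most $\alpha-2\le2$ other anchors. The relation of meeting therefore divides $D$ into paths and cycles. Anchors that do not meet have disjoint balls, so each constraint of Phase II involves the sets of at most three consecutive anchors of one path or cycle. Each set has $O(n^4)$ possible values. Dynamic programming over consecutive pairs of sets solves Phase II in polynomial time. On a cycle, we first try all values for one consecutive pair.

If $b\in\Gamma(v)$, then all of $M(b)$ lies within distance $3R$ of $v$. The sets $M(b)$ are disjoint and nonempty, and every $v\notin D$ has $|\Gamma(v)|\ge\alpha$. The constraints of Phase II take care of $v\in D$. Hence $S$ is a 3-cover.

To bound the cost, we let each anchor $a$ *mark* vertices of $S^*\cap B(a)$, with no vertex marked twice. Initially each $a\in A\cap S^*$ marks itself. Only anchors in $\Gamma(a)$ can mark vertices of $B(a)$, so (1) gives the following.

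> (∗) If $a\notin S^*$ and the anchors in $\Gamma(a)$ hold fewer than α marks in total, then $S^*\cap B(a)$ has an unmarked vertex.

During Phase I we maintain that each anchor holds at most one mark, and that every vertex of $S^*$ holding a token is marked. Consider the turn of $a$. If $a\in S^*$, erase its mark and let $o=a$. Otherwise $a$ holds no mark, so (2) and (∗) give an unmarked vertex $o\in S^*\cap B(a)$. In both cases $o$ holds no other token, and so $c(p(a))\le c(o)$. Let $a$ mark $p(a)$ if this is an unmarked vertex of $S^*$, and let it mark $o$ otherwise. Both properties are preserved, and the mark of $a$ costs at least $c(p(a))$.

After Phase I, give one mark to each $a\in D\setminus S^*$ in turn, using (2) and (∗) in the same way. Then, as long as the hypothesis of (∗) holds for some $a\in D\setminus S^*$, give $a$ one more mark. These new marks avoid $P$, since all of $P\cap S^*$ was already marked. No anchor receives more than α marks, and each $a\in D\cap S^*$ still marks itself.

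The marks of the anchors in $D$ thus form a feasible choice for Phase II. It follows that $c(S)$ is at most the total cost of the marked vertices, which is at most $c(S^*)$. □

### 2.3. Any α with weights and costs

Set $t=\sqrt2-1$ and $\rho=3+2\sqrt2$, so that

$$\rho=5+2t=1+2/t. \tag{3}$$

Each vertex $v$ will make a *payment* $\mu(v)\le c(v)$. A vertex that pays its full cost becomes a temporary center. When a group of vertices has paid enough for α centers in one ball, we buy those centers permanently. This resembles the primal-dual method for facility location [10], with $c(v)$ acting as a penalty as in [3]. Our lower bound, however, comes from a choice of disjoint balls that depends on $S^*$, and not from a linear program.

A vertex with a very small radius must not pay for a large ball, since that ball would not serve it. We prevent this by *freezing* vertices as the algorithm proceeds. Several vertices may be frozen at the same moment, and freezing is permanent. At any point, the *list* of $x$ is

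$$L(x)=\{u:\ u\text{ meets }x\text{, and }u\text{ was not frozen strictly before }x\}.$$

If $x$ is not yet frozen, this means that $L(x)$ consists of the unfrozen vertices that meet $x$. Lists only shrink, and $x\in L(x)$ always holds.

The algorithm keeps a set $P$ of permanent centers, a set $Z$ of temporary centers, and a set $X$ of vertices whose payments have been spent. A vertex $u$ is *served* if $u\in P$, or if at least α vertices of $P$ lie within distance $\rho r_u$ of $u$. Since $P$ only grows, a served vertex remains served.

```
PAY AND FREEZE
  P = Z = X = ∅;  μ = 0;  no vertex is frozen
  for each v in non-decreasing order of r_v do
    1. freeze all unfrozen u with r_u < t·r_v
    2. for each served x ∈ Z, remove x from Z and set μ(x) = 0
    3. if v is served, go on to the next vertex
    4. among all pairs (x, Q) such that x ∈ Z ∪ {v}, x meets v, Q ⊆ B(x), |Q| = α,
       find one that minimizes  σ = c(Q) − μ(L(x) ∪ Q)      (σ = ∞ if there is none)
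    5. if σ > c(v) then
           μ(v) = c(v);  add v to Z
    6. else
           μ(v) = max(σ, 0)
           Y = (L(x) ∪ Q) ∩ (Z ∪ {v})
           P = P ∪ Q;  Z = Z \ Y;  X = X ∪ Y
           freeze all unfrozen vertices of Y
  return S = P ∪ Z
```

Step 4 takes polynomial time. For a fixed $x$, give each $q\in B(x)$ the price $c(q)$ if $q\in L(x)$, and $c(q)-\mu(q)$ otherwise. The best set $Q$ consists of the α vertices of lowest price.

We record three facts that follow directly from the description.

- **(F1)** Between iterations, $0\le\mu\le c$, with $\mu=c$ on $Z$ and $\mu=0$ outside $Z\cup X$. The sets $Z$ and $X$ are disjoint, all vertices of $X$ are frozen, and their payments never change again.
- **(F2)** The current vertex $v$ is not frozen in Steps 1–4, or in any earlier iteration. In Step 4 it therefore belongs to $L(x)$ for every $x$ that meets it. In particular, $v\in Y$ in Step 6.
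- **(F3)** After Step 1 of the iteration for $x$, and at all later times, every $u\in L(x)$ has $r_u\ge t\,r_x$.

**Lemma 2.5:** *After Step 6 of the iteration for $v$, each $y\in Y$ is served and has α vertices of $P$ within distance $3r_v$.*

*Proof.* We have $r_x,r_y\le r_v$. If $y\in Q$, then $y\in P$, and all of $Q$ lies within distance $2r_x$ of $y$. Otherwise $y\in L(x)$, and all of $Q$ lies within distance $r_y+2r_x\le3r_v$ of $y$. By (F3) and (3), $r_y+2r_x\le(1+2/t)r_y=\rho r_y$. □

The radii are non-decreasing. Hence, during the iteration for $v$, every vertex of $X$ has α permanent centers within distance $3r_v$. We use this to show that no payment is spent twice.

**Lemma 2.6:** *The returned set satisfies $c(S)\le\mu(V)$.*

*Proof.* Consider a pair $(x,Q)$ chosen in Step 4. By Steps 2 and 3, neither $x$ nor $v$ is served. Also $d(v,x)\le r_v+r_x$. We claim that $L(x)\cup Q$ contains no vertex $y\in X$.

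Suppose first that $y\in L(x)$. Since $y$ is frozen, $x$ must be frozen too. As $x\notin X$, it was frozen by Step 1 of this or an earlier iteration, so $r_x<t\,r_v$. Then $v$ has α permanent centers within distance

$$(r_v+r_x)+(r_x+r_y)+3r_v\le(5+2t)r_v=\rho r_v .$$

This contradicts the fact that $v$ is not served.

Suppose next that $y\in Q$. Then $x$ has α permanent centers within distance $r_x+3r_v$. Since $x$ is not served, $r_x+3r_v>\rho r_x$, which by (3) means $r_x<\frac32t\,r_v$. Then $v$ has α permanent centers within distance

$$(r_v+r_x)+r_x+3r_v<(4+3t)r_v<\rho r_v,$$

again a contradiction. This proves the claim.

By the claim, (F1) and (F2), once $\mu(v)$ has been set in Step 6 we have

$$\mu(Y)=\mu(L(x)\cup Q)=c(Q)-\sigma+\max(\sigma,0)\ge c(Q).$$

The sets $Y$ from different iterations partition $X$, so $c(P)\le\mu(X)$. Together with $c(Z)=\mu(Z)$, this proves the lemma. □

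**Lemma 2.7:** *The final payments satisfy $\mu(V)\le c(S^*)$.*

*Proof.* We first show that the algorithm maintains

$$\mu(L(x)\cup Q)\le c(Q)\quad\text{whenever }\mu(x)>0,\ Q\subseteq B(x),\ |Q|=\alpha. \tag{4}$$

Shrinking lists and lowering payments both preserve (4). The only other relevant change is an increase of $\mu(v)$ from 0 to a positive value in Step 5 or 6. This value is at most σ.

The increase creates the constraints for $x=v$, and it affects other constraints only if $x$ meets $v$. No $x\in X$ meets $v$, since otherwise $v$ would have α permanent centers within distance $r_v+r_x+3r_v\le5r_v$ and would be served. By (F1), every new or affected constraint therefore has $x\in Z\cup\{v\}$. Each such constraint was examined in Step 4 and had slack at least σ. Thus (4) is preserved.

At termination, order the vertices by the moment of freezing, with unfrozen vertices last and ties broken arbitrarily. If $x$ precedes $u$ and they meet, then $u\in L(x)$.

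Let $W=\{u\notin S^*:\mu(u)>0\}$. Scan $W$ in this order, and put a vertex into a set $I$ if it meets no vertex already in $I$. The balls $B(x)$, $x\in I$, are disjoint, and $W\subseteq\bigcup_{x\in I}L(x)$.

By (1), for each $x\in I$ we can choose $Q_x\subseteq S^*\cap B(x)$ with $|Q_x|=\alpha$. These sets are disjoint. Let $S'=S^*\setminus\bigcup_{x\in I}Q_x$. Every vertex with a positive payment lies in $W\cup S^*$, so

$$\mu(V)\le\sum_{x\in I}\mu(L(x)\cup Q_x)+\mu(S')\le\sum_{x\in I}c(Q_x)+c(S')=c(S^*).$$

□

**Theorem 2.8:** *For every α, PAY AND FREEZE yields a polynomial time $(3+2\sqrt2)$-approximation for the α-neighbor K-center problem with weights and costs.*

*Proof.* At the end of its own iteration, each vertex is served or belongs to $Z$, by (F2) and Lemma 2.5. A vertex leaves $Z$ only when it is served, by Step 2 and Lemma 2.5. Hence $S$ is a ρ-cover. Lemmas 2.6 and 2.7 give $c(S)\le c(S^*)$. □

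## 3. Hardness with Weights and Costs

We reduce from vertex cover, which is NP-complete on graphs of maximum degree 3 [7]. Let $H$ be such a graph, with $m$ nodes and none of them isolated, and let $k$ be the desired size of the cover. Fix $\alpha\ge9$ and a rational τ with $0.6\le\tau<(\sqrt5-1)/2$. The upper bound on τ gives

$$(2+\tau)/\tau>3+2\tau. \tag{5}$$

Set $K=(\alpha-1)m+k$. The metric is given by shortest paths in the following network. If it is disconnected, join its components by links of length 10.

- For each node $a$ of $H$ there is a *hub* $h_a$, of cost $\alpha-1$ and weight $1/\tau$. It is joined by links of length τ to α *spokes*, each of cost 1 and weight $1/4$. The hub and its spokes form the *star* of $a$.
- For each edge $e=ab$ of $H$ there is a vertex $z_e$, of cost $K+1$ and weight 1. It is joined by links of length 1 to three spokes of $a$ and three spokes of $b$. Different edges use disjoint sets of spokes, which is possible because $\alpha\ge9$.
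- Each $z_e$ is also joined by links of length 1 to $\alpha-3$ *pendants* of its own, each of cost 0 and weight $1/4$.

**Theorem 3.1:** *Fix $\alpha\ge9$ and $\varepsilon>0$. Unless P = NP, the α-neighbor K-center problem with weights and costs has no polynomial time $(2+\sqrt5-\varepsilon)$-approximation. This holds even with only three distinct weights and $\beta<7$.*

*Proof.* Suppose that $H$ has a vertex cover $C$ with $|C|\le k$. Choose all pendants, all spokes of the nodes in $C$, and the hubs of the other nodes. The cost is $(\alpha-1)m+|C|\le K$. An unchosen hub has α centers at distance τ. Each $z_e$ has its $\alpha-3$ pendants and at least three chosen spokes at distance 1. Each spoke is within distance $2\tau+1$ of some $z_e$, so it has α centers within distance $2\tau+2<4$. The radius is therefore at most 1.

Conversely, suppose that $S$ has cost at most $K$ and radius less than $3+2\tau$. Then $S$ contains no vertex $z_e$. Let $C$ be the set of nodes that have a spoke in $S$.

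Every center outside the star of $a$ is at distance at least $2+\tau$ from $h_a$. By (5), $S$ must contain $h_a$ or all α spokes of $a$. So every star contributes at least $\alpha-1$ to $c(S)$, and the star of a node in $C$ contributes at least α. Hence $|C|\le k$.

Now consider an edge $e=ab$. Every other vertex $z_{e'}$ is at distance at least $2+2\tau$ from $z_e$, and all links at $z_{e'}$ have length at least 1. A center at distance less than $3+2\tau$ from $z_e$ is therefore a pendant of $z_e$, or lies in the star of $a$ or of $b$. If neither $a$ nor $b$ were in $C$, there would be at most $(\alpha-3)+2<\alpha$ such centers. Thus $C$ is a vertex cover.

An algorithm with a factor smaller than $3+2\tau$ would consequently decide vertex cover. Taking τ close enough to $(\sqrt5-1)/2$ makes $3+2\tau>2+\sqrt5-\varepsilon$. Finally, $\beta=4/\tau<7$. □
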